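# The Cubic Law for Smooth Convolutional Networks: m Channels Imitate Infinite Width for m³ Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks are routinely replaced by their infinite-width limits: a Gaussian process at initialization, and kernel ridge regression after training. We determine how many observations this replacement survives. We consider sigmoid, softplus and tanh networks of any fixed depth with $m$ channels, acting on patches of fixed dimension. The answer is $m^{3+o(1)}$, for every image size.

The random network can be coupled with its Gaussian process to uniform error $m^{-3/2+o(1)}$, and no coupling does better. Hence $m^{3-\varepsilon}$ adaptive noisy queries cannot tell the two apart, while $m^{3+\varepsilon}$ queries can. The same threshold decides whether gradient descent reproduces ridge regression with the convolutional neural tangent kernel (CNTK). As an application, $T^{1/3+\varepsilon}$ channels suffice for $\tilde{\mathcal O}(\sqrt T)$ regret in neural contextual bandits.

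## 1 Introduction

Much of the theory of neural prediction and exploration concerns infinitely wide networks. A random network converges to a Gaussian process [Neal, 1996], and a trained one converges to a kernel method [Jacot et al., 2018]. A learner with $T$ noisy observations resolves functions to accuracy about $T^{-1/2}$, so it matters how accurate these limits are at width $m$.

Eldan et al. [2021] and Favaro et al. [2025] ask how close a random network is to its Gaussian process as a function. For smooth activations, the latter construct a coupling with uniform error $m^{-1/8}$. The best achievable error has remained unknown.

We start from an idea of Ban and He [2021], developed for convolutional bandits. A smooth activation keeps the gradient features stable near initialization, so the network can be compared with ridge regression. We prove this stability for *complex* inputs, almost up to the first singularity of the network. It then holds frequency by frequency, in a ridge-regularized norm, even when the ridge is far smaller than $1/m$.

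The exponent has a simple motivation. Suppose the activation is singular at distance $b$ from the real axis. A filter of norm $w$ puts energy about $e^{-2bk/w}$ into frequency $k$, and occurs with probability about $e^{-w^2/2}$. The product is largest at $w^3=2bk$, where it is the *cube* of that probability. So $m$ filters should reproduce the limiting spectrum down to $m^{-3}$.

Our contributions are the following.

1. We find the optimal error $m^{-3/2+o(1)}$ of a high-probability coupling between a deep network and its Gaussian process. We also find the number $m^{3+o(1)}$ of queries needed to distinguish them.
2. We prove that the predictions and confidence widths of the trained network match CNTK ridge regression below the same threshold. Above it, the predictions can fail to match.
3. We determine the eigenvalue decay of both limiting kernels, and obtain $\tilde{\mathcal O}(\sqrt T)$ regret with $T^{1/3+\varepsilon}$ channels.

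Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 states the theorems, and Section 6 gives the key lemmas and the proof of the first theorem. The remaining proofs are in the Appendix.

## 2 Related Work

**Gaussian approximation.** Functional rates were obtained by Eldan et al. [2021], Balasubramanian et al. [2024] and Favaro et al. [2025]. Wiederhold et al. [2026] reach $m^{-1/2}$ in the supremum norm for polynomial activations. At a single input, the optimal Wasserstein and total variation rate is $1/m$ [Favaro et al., 2025]. Celli and Peccati [2025] use relative entropy and conditional Gaussianity on finite sets of inputs. We use these tools for the whole function.

**Kernel spectra.** Murray et al. [2023] give upper bounds on the eigenvalues for tanh. Holzmüller and Schölpple [2026] prove superpolynomial decay for smooth activations. Li et al. [2026] use the nearest poles of an analytic activation to obtain approximation rates for shallow networks. Measuring kernel error relative to a ridge is standard for random features [Bach, 2017; Avron et al., 2017].

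**Trained networks and neural bandits.** Quantitative comparisons with kernel methods appear in Arora et al. [2019], Nguyen and Mücke [2023] and Zhou et al. [2026]. Regret bounds at large polynomial width appear in Zhou et al. [2020], Ban and He [2021], Kassraie and Krause [2022] and Salgia et al. [2023].

From Ban and He we take the stability of the dynamic CNTK and the device of writing the target linearly in the *current* gradient. Our Hessian estimate adapts Liu et al. [2020] to complex inputs. The $1/m$ bias of Gram matrices is familiar from finite-width expansions [Hanin, 2024]. The new steps are to carry both estimates to the largest possible complex domain, and to decompose the limiting kernel over dyadic widths.

## 3 Problem Definition

**Notations.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge2$, with its uniform probability measure. Let $Y_{k,i}$, $i\le n_k$, be orthonormal spherical harmonics of degree $k$. Here $n_k\le C(k+1)^{d-2}$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Transposition does not conjugate.

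Constants $C,c>0$ may change between occurrences. They depend on $d$, the depth, the activation and parameters declared fixed, but never on the image size. All statements are for sufficiently large $m$. The abbreviation *whp* means with probability at least $1-m^{-c}$.

An image is a finite list $x=(u_1,\dots,u_p)$ of patches $u_i\in\mathbb S$, which may overlap. For a function $H$ on $\mathbb S$, put $H[x]=p^{-1}\sum_iH(u_i)$. A network with $L\ge1$ hidden layers of $m$ channels is
$$
z^1=W^1u,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=W^{l+1}h^l/\sqrt m,\qquad F(u;\theta)=z^{L+1}\in\mathbb R .
$$
Its output on an image is $f(x;\theta)=F(\cdot;\theta)[x]$. This is a convolution followed by $1\times1$ convolutions and average pooling. The case $p=1$ is a deep fully connected network. The entries of $\theta_0=(W^1,\dots,W^{L+1})$ are independent $\mathcal N(0,1)$.

We use two feature maps,
$$\Phi^{\rm gp}=\nabla_{W^{L+1}}F=h^L/\sqrt m,\qquad \Phi^{\rm tk}=\nabla_\theta F .$$
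Each has a limiting kernel $\kappa(u,u')=\lim_m\mathbb E\,\Phi(u)^\top\Phi(u')$, with eigenvalue $\mu_k$ in degree $k$. A statement without a superscript applies to both maps.

Let $F_\infty$ be the centered Gaussian process with covariance $\kappa^{\rm gp}$. The CNTK $K(x,x')$ is $\kappa^{\rm tk}$ averaged over the patches of both images. We ask how closely $F(\cdot;\theta_0)$ can follow $F_\infty$, and for how many observations the trained network follows ridge regression with $K$.

## 4 Proposed Algorithm

Let $\bar f(x;\theta)=f(x;\theta)-f(x;\theta_0)$. Given data $(x_i,r_i)_{i\le t}$ and $\lambda\ge1$, define
$$\mathcal L(\theta)=\frac1{2\lambda}\sum_{i\le t}\big(\bar f(x_i;\theta)-r_i\big)^2+\frac12\|\theta-\theta_0\|^2 .$$
We obtain $\theta_t$ by gradient descent on all layers, started at $\theta_0$. It uses a step size $\eta\le m^{-3}$ and at least $(\log m)^2/\eta$ steps. With $g(x)=\nabla_\theta f(x;\theta_t)$, the confidence width is given by
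$$\hat s_t(x)^2=g(x)^\top\Big(I+\lambda^{-1}\sum_{i\le t}g(x_i)g(x_i)^\top\Big)^{-1}g(x).$$

Let $\mathbf K=(K(x_i,x_j))_{i,j\le t}$ and $\mathbf k_x=(K(x_i,x))_{i\le t}$. The infinite-width counterparts are
$$\hat f_t(x)=\mathbf k_x^\top(\mathbf K+\lambda I)^{-1}(r_i)_{i\le t},\qquad s_t(x)^2=K(x,x)-\mathbf k_x^\top(\mathbf K+\lambda I)^{-1}\mathbf k_x .$$

The following regularized variant of CNN-UCB [Ban and He, 2021] takes a norm bound $S$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Observe a finite set of images.
2. Play the image $x_t$ maximizing $\bar f(x;\theta_{t-1})+(2S+2)\hat s_{t-1}(x)$.
3. Observe $r_t$, and compute $\theta_t$ and $\hat s_t$.

## 5 Main Theorems

**Condition.** The activation is the sigmoid or softplus, with $b=\pi$, or tanh, with $b=\pi/2$. We use three properties of these functions.

- **(C1)** $\sigma$ is holomorphic on $|\operatorname{Im}z|<b$. Each derivative of positive order is bounded on every narrower strip.
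- **(C2)** $0<\sigma'\le1$ on $\mathbb R$, and $\beta:=\mathbb E\sigma'(g)^2<1/2$ for $g\sim\mathcal N(0,1)$.
- **(C3)** Let $b_j=(2j+1)b$. Up to an affine function, sigmoid and tanh equal $\sum_{j\ge0}2z/(z^2+b_j^2)$, and softplus equals $\sum_{j\ge0}\log(1+z^2/b_j^2)$.

To check the bound on $\beta$, note that the sigmoid has $\sigma'\le1/4$, and softplus has $\sigma'(g)^2+\sigma'(-g)^2<1$. For tanh, $e^{-v^2/2}\le\operatorname{sech}v$ gives $\beta\le(2\pi)^{-1/2}\int\operatorname{sech}^5<0.48$.

Let $\mathcal K$ be the odd degrees for tanh. For $L=1$, let it be $\{0\}\cup\{\text{odd}\}$ for the sigmoid and $\{1\}\cup\{\text{even}\}$ for softplus. In all other cases it contains every degree. By parity, $F(\cdot;\theta)$ and the coordinates of $\Phi$ have no component outside $\mathcal K$.

**Lemma 5.1.** *For $k\in\mathcal K$ we have $\mu_k>0$ and $\log\mu_k=-(\tfrac32+o(1))(2bk)^{2/3}$.*

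**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and write $F=F(\cdot;\theta_0)$.*

1. *Some coupling satisfies $\|F-F_\infty\|_\infty\le m^{-3/2+\varepsilon}$ whp.*
2. *Every coupling satisfies $\|F-F_\infty\|_\infty\ge m^{-3/2-\varepsilon}$ whp.*

*Now let a learner choose $T$ images adaptively. It observes $H[x_t]$ plus independent $\mathcal N(0,1)$ noise, where $H$ is either $F$ or $F_\infty$.*

3. *If $T\le m^{3-\varepsilon}$, the two laws of the transcript are within $m^{-c}$ in total variation, for every learner.*
4. *If $T\ge m^{3+\varepsilon}$, a nonadaptive test identifies the correct case whp.*

For trained networks, let $r_t=F^*[x_t]+\xi_t$, where $F^*$ has norm at most $S$ in the reproducing kernel Hilbert space (RKHS) of $\kappa^{\rm tk}$. The images may depend on $\theta_0$ and on the past. Given $\theta_0$, the past and $x_t$, the noise $\xi_t$ is centered and $\sigma_\xi$-sub-Gaussian.

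**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $S\ge1$.*

1. *Suppose $\lambda\ge\sigma_\xi^2(\log m)^{2d}$ and $T/\lambda\le m^{3-\varepsilon}$. Then whp, for all $t\le T$ and all images $x$,*
$$|\bar f(x;\theta_t)-\hat f_t(x)|+|\hat s_t(x)-s_t(x)|\le m^{-c}\big(s_t(x)+\sqrt{\lambda/T}\big).$$
2. *For $T=\lceil\lambda m^{3+\varepsilon}\rceil$ there is a deterministic noiseless data set with the following property, whp. Take any sequence that starts at $\theta_0$, moves by at most $1/2$ per step and never increases $\mathcal L$. Each of its terms $\theta$ satisfies, at some training image $x$,*
$$|\bar f(x;\theta)-\hat f_T(x)|\ge m^{c}\big(s_T(x)+\sqrt{\lambda/T}\big).$$

Part 2 covers gradient descent with every sufficiently small step size, however long it runs.

**Theorem 3.** *Fix $\varepsilon>0$ and $S\ge1$. Let $\sigma_\xi\le1$, $m=\lceil T^{1/3+\varepsilon}\rceil$ and $\lambda=(\log m)^{2d}$. For arbitrary sets of arms, the regret of Algorithm 1 against the best arm of each round is whp at most $C\sqrt T(\log T)^{2d}$.*

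**Comparison with existing works.** Theorem 1 raises the coupling exponent $1/8$ of Favaro et al. [2025] to its optimal value $3/2$. This is consistent with their $1/m$ lower bound, since our coupling may fail on an event of small probability. We make no claim about the optimal Wasserstein rate.

Write $N=T/\lambda$ for the inverse ridge level, which corresponds to training time under early stopping. Up to logarithms, Nguyen and Mücke [2023] need $m\ge N$ for two layers, and Zhou et al. [2026] need $m\ge N^4$ for deep smooth networks. Theorem 2 needs $m\ge N^{1/3+\varepsilon}$ and shows that this exponent is sharp. For regret, Ban and He [2021] require $m\ge T^4$ and a lower bound on the least eigenvalue of the Gram matrix. Theorem 3 needs no eigenvalue assumption.

These earlier works allow more general activations, and Ban and He allow spatial filters in every layer. Our results require fixed $d$ and $L$. Theorem 2(2) concerns kernel equivalence and is not a regret lower bound.

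## 6 CNTK and Main Proof

**Stability at complex inputs.** Fix $\alpha\in(0,1/10]$ and set
$$a_m=(1+\alpha)\sqrt{2\log m},\qquad y_m=(1-\alpha)b/a_m .$$
Let $\mathbb P_m$ be the law of $\theta_0$ conditioned on every row of $W^1$ having norm at most $a_m$. A row violates this with probability at most $m^{-1-\alpha}$. Hence an event that holds whp under $\mathbb P_m$ also holds whp unconditionally. Define the tube
$$\mathcal T_m=\{e_1\cos\zeta+e_2\sin\zeta:\ e_1,e_2\in\mathbb S,\ e_1\perp e_2,\ |\operatorname{Im}\zeta|\le y_m\}.$$

**Lemma 6.1.** *There is a closed set $G$ of parameters, invariant under orthogonal maps of the input, with $\mathbb P_m(G^c)\le m^{-1-c}$ and the following property. Fix $R$. If $\operatorname{dist}(\theta,G)\le R$ and $u\in\mathcal T_m$, then all preactivations satisfy $|\operatorname{Im}z_i^l|<(1-\alpha/4)b$, and*
$$\|\nabla_\theta F(u;\theta)\|\le C,\qquad\|\nabla^2_\theta F(u;\theta)\|\le C\log m/\sqrt m .$$

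Put $\chi(\theta)=(1-\operatorname{dist}(\theta,G))_+$ and $\kappa_m(u,u')=\mathbb E_m[\chi^2\,\Phi(u)^\top\Phi(u')]$. On $\mathbb S$ this is a function of $u^\top u'$. Call its eigenvalues $\mu_{k,m}$. Define
$$\omega_k=\frac12\Big(2bk\,\frac{1-\alpha}{1+\alpha}\Big)^{2/3},\qquad D_k(m)=\frac{e^{-2ky_m}}m=m^{-1-2(\omega_k/\log m)^{3/2}}.\tag{1}$$

**Lemma 6.2.** *We have $\mu_{k,m}\to\mu_k$ as $m\to\infty$. There is $m_0$ such that, for all $k$ and $m_0\le m\le m'\le2m$,*
$$|\mu_{k,m'}-\mu_{k,m}|\le C\sqrt{\log m'}\,D_k(m').$$
*Moreover, $\mu_{k,m}\le Ce^{-ck}$ for $m_0\le m\le2m_0$.*

**Equivalence in the ridge geometry.** Let $N=m^{3-\varepsilon}$, and set
$$\tau_k=\frac1{4Nn_k^2(k+1)^4},\qquad\nu_k=\mu_k+\tau_k .$$
Then
$$\sum_kn_k\sqrt{\tau_k}\le N^{-1/2},\qquad\sum_kn_k\tau_k\le1/N.\tag{2}$$
Let $\mathcal H$ be the Hilbert space with orthonormal basis $\sqrt{\nu_k}\,Y_{k,i}$, $k\in\mathcal K$. Let $\Pi$ multiply degree $k$ by $\mu_k/\nu_k$. Define $J(\theta)V=V^\top\Phi(\cdot;\theta)\in\mathcal H$.

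**Lemma 6.3.** *Fix $\varepsilon\in(0,1)$ and $R$. Whp,*
$$\|J(\theta_0)J(\theta_0)^*-\Pi\|_F\le m^{-c},$$
*and $J$ is $m^{-c}$-Lipschitz in operator norm on $\{\|\theta-\theta_0\|\le R\}$.*

**Lemma 6.4.** *Let $d=2$ and fix $\gamma>3$. There are $c_0\in(0,1)$, a choice of $\alpha$, and a degree $1\le k\le C(\log m)^{3/2}$ with $\mu_k\ge m^{-\gamma+c_0}$, such that the following holds for $Y(\varphi)=\sqrt2\cos k\varphi$. Whp, $\theta_0\in G$ and*
$$\sup_{\|\theta-\theta_0\|\le1}\Big\|\int Y\,\Phi(\cdot;\theta)\Big\|^2\le m^{-\gamma-c_0}.$$

Restricting a network to a great circle gives exactly the network with $d=2$. Thus Lemma 6.4 applies on a fixed great circle in every dimension.

**Proof of Theorem 1.** We use $\Phi^{\rm gp}$.

(1) Let $Z=\sum_{k\in\mathcal K,i}\sqrt{\tau_k}\,g_{k,i}Y_{k,i}$, with fresh independent standard Gaussians $g_{k,i}$. Let $Z'$ be another copy. Since $\sum_iY_{k,i}^2=n_k$, (2) gives $\mathbb E\|Z\|_\infty\le N^{-1/2}$.

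Consider the coordinates $\nu_k^{-1/2}\int Y_{k,i}H$ of a function $H$. For $H=F_\infty+Z'$ they are independent standard Gaussians. For $H=F+Z$, given the hidden weights, they are centered Gaussian with covariance $I+E$, where $E=JJ^*-\Pi$.

The operator $E$ depends only on the hidden weights, and $\|E\|_F\le m^{-c}$ whp by Lemma 6.3. On that event, if $e_j$ are its eigenvalues, the relative entropy between the two Gaussian laws is
$$\tfrac12\sum_j\big(e_j-\log(1+e_j)\big)\le\|E\|_F^2 .$$
Apply Pinsker's inequality and average over the hidden weights. The laws of $F+Z$ and $F_\infty+Z'$ are then within $m^{-c}$ in total variation.

Couple these two sums maximally, and sample the summands conditionally on the sums. Whp $F-F_\infty=Z'-Z$. By Markov's inequality, its supremum norm is whp at most $m^{\varepsilon/2}N^{-1/2}=m^{-3/2+\varepsilon}$.

(3) For fixed functions $H,H'$, the chain rule bounds the relative entropy of the transcripts by $T\|H-H'\|_\infty^2/2$. Use the coupling of (1) with $\varepsilon/4$ in place of $\varepsilon$. The total variation is at most $m^{-c}+m^{-\varepsilon/4}$.

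(2) Apply Lemma 6.4 on a great circle with $\gamma=3+\varepsilon$. Given the hidden weights, $\int YF$ is centered Gaussian with variance $\|\int Y\Phi\|^2$. Also $\int YF_\infty\sim\mathcal N(0,\mu_k)$. Hence whp
$$\Big|\int YF\Big|\le m^{-\gamma/2},\qquad\Big|\int YF_\infty\Big|\ge m^{-\gamma/2+c_0/4}.\tag{3}$$
Each statement concerns one marginal law, so both hold whp under every coupling. Since $\int|Y|\le1$, the claim follows.

(4) Query $T$ independent uniform points $u_t$ of that circle, as images whose patches all equal $u_t$. Given $H$, the statistic $T^{-1}\sum_tr_tY(u_t)$ has mean $\int YH$ and variance at most $(1+2\int H^2)/T$. In both cases $\mathbb E\int H^2\le C$, so its error is whp at most $m^{-\gamma/2+c_0/8}$. By (3), thresholding its absolute value separates the two cases. ∎

## 7 Conclusion

For sigmoid, softplus and tanh, the rarest filters present in a network decide how far it agrees with its infinite-width limit. This gives one sharp threshold, $m^3$ observations, for the Gaussian process and for the tangent kernel. Growing patch dimension and spatial filters in later layers are not covered by our proofs.

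# Appendix

Appendix A derives the remaining theorems from the lemmas. Appendices B–E prove the lemmas in logical order.

## A Main Proofs

Here $\Phi=\Phi^{\rm tk}$. If $t/\lambda$ is at most a fixed power of $m$, then
$$\log\det(I+\mathbf K/\lambda)\le C(\log m)^{2d-1}.\tag{4}$$
Indeed, the degrees up to $(\log m)^2$ contribute a matrix of rank at most $C(\log m)^{2d-2}$ and norm at most $m^C$. By Lemma 5.1, the other degrees contribute trace at most one. Now use $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for $A,B\succeq0$.

### A.1 Proof of Theorem 2(1)

Below, $\delta$ denotes a quantity at most $m^{-c}$. Let $k_x\in\mathcal H$ represent $h\mapsto h[x]$, and define $Xh=\lambda^{-1/2}(h[x_i])_{i\le t}$. Then $K(x,x')=\langle k_x,\Pi k_{x'}\rangle$. By (2) and $t/\lambda\le N$,
$$\|X\|^2\le CN,\qquad\|(I-\Pi)^{1/2}k_x\|^2\le1/N,\qquad\|X(I-\Pi)^{1/2}\|_F\le1.\tag{5}$$

Put $\zeta=\lambda^{-1/2}(\xi_i)_{i\le t}$. We use the self-normalized inequality in a separable Hilbert space [Abbasi-Yadkori, 2012, Chapter 3]. It states that, with probability at least $1-1/m$, for all $t$,
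$$\|(I+X^*X)^{-1/2}X^*\zeta\|^2\le\frac{\sigma_\xi^2}\lambda\big(\log\det(I+XX^*)+2\log m\big).$$
By (4), (5) and the assumption on $\lambda$, the right side is at most one. Therefore
$$|\langle\zeta,Xh\rangle|\le(\|h\|^2+\|Xh\|^2)^{1/2}\qquad(h\in\mathcal H).\tag{6}$$

The rest of the proof is deterministic, given (6) and the event of Lemma 6.3. The radius $R$ will depend only on $S$. For $\theta$ in the ball of radius $R$ about $\theta_0$, write $J=J(\theta)$ and
$$\Delta=\theta-\theta_0,\quad H=F(\cdot;\theta)-F(\cdot;\theta_0),\quad P=X(F^*-H),\quad\rho=X^*(P+\zeta).$$
We have $\|F^*\|_{\mathcal H}\le S$ and
$$\|JJ^*-\Pi\|\le\delta,\quad\|J\|\le2,\quad\|H\|\le2\|\Delta\|,\quad\|H-J\Delta\|\le\delta .\tag{7}$$
Moreover,
$$\nabla\mathcal L=\Delta-J^*\rho,\qquad\|\nabla^2\mathcal L-I-J^*X^*XJ\|\le\delta\|\rho\|.\tag{8}$$
By (5)–(8), both $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ are at most $CN$. A step from a point with $\|\Delta\|\le R-1$ therefore has length at most $\delta$. It decreases $\mathcal L$ by at least $\eta\|\nabla\mathcal L\|^2/2$.

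**Step 1: a descent direction.** We express the residual in the current gradient features. Set
$$h=(JJ^*+I-\Pi)^{-1}(F^*-H+J\Delta),\qquad v=J^*h-\Delta,\qquad\theta^*=\theta_0+J(\theta_0)^*F^* .$$
By (7), $\|h-F^*\|\le\delta$ and $\|v-(\theta^*-\theta)\|\le\delta$. Also $Jv=F^*-H-(I-\Pi)h$. With $U=\|P\|^2+\|\Delta\|^2$, this gives
$$-\langle\nabla\mathcal L,v\rangle=U+\langle\zeta,P\rangle-\langle P+\zeta,X(I-\Pi)h\rangle-\langle\Delta,J^*h\rangle .$$
By (5)–(7), the last three terms are $O(1+\sqrt U)$, with a constant depending only on $S$. Further, $\mathcal L-\|\zeta\|^2/2=U/2+\langle\zeta,P\rangle$. Hence there is $C_1=C_1(S)$ such that $\mathcal L'=\mathcal L-\|\zeta\|^2/2+C_1$ satisfies
$$U/4+1\le\mathcal L'\le U+2C_1,\qquad-\langle\nabla\mathcal L,v\rangle\ge U/2-C_1.\tag{9}$$
Choose $R=1+\max\{4S+1,\sqrt{32C_1}\}$.

**Step 2: the iterates stay in the ball.** We show $\|\Delta\|\le R-1$ by induction. Call an iterate *early* if $\mathcal L'\ge8C_1$. The loss decreases, so the early iterates come first.

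At an early iterate, (9) gives $-\langle\nabla\mathcal L,v\rangle\ge\mathcal L'/4$, and so $\|\nabla\mathcal L\|\ge c\mathcal L'$. Index the steps by $j$. The early steps taken so far have total length
$$\sum_j\eta\|\nabla\mathcal L_j\|\le\sum_j\frac{2(\mathcal L'_j-\mathcal L'_{j+1})}{\|\nabla\mathcal L_j\|}\le C\sum_j\log\frac{\mathcal L'_j}{\mathcal L'_{j+1}}\le C\log m.\tag{10}$$
At these iterates we also have $\langle\nabla\mathcal L,\theta^*-\theta\rangle\le\delta\|\nabla\mathcal L\|$. So an early step increases $\|\theta-\theta^*\|^2$ by at most $3\delta\eta\|\nabla\mathcal L\|$.

By (10), $\|\theta-\theta^*\|^2\le4S^2+1$ after every early step, which gives $\|\Delta\|\le4S+1$. After every other step, $\mathcal L'<8C_1$, and (9) gives $\|\Delta\|^2\le32C_1$. This completes the induction.

**Step 3: convergence.** Consider a point of the ball with $\|\nabla\mathcal L\|\le2$. Then $U\le C$ by (9), and $\|J^*\rho\|\le C$ by (8). By (5) and (6), $\|(I-\Pi)^{1/2}\rho\|\le\|P\|+2$. Since $JJ^*+I-\Pi\succeq I/2$, we obtain
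$$\|\rho\|\le C,\qquad\nabla^2\mathcal L\succeq I/2.\tag{11}$$

At most $C\log m/\eta$ iterates have $\|\nabla\mathcal L\|>1$. For early iterates this follows from (10). Each later one decreases $\mathcal L'<8C_1$ by at least $\eta/2$.

Once $\|\nabla\mathcal L\|\le1$, (11) holds along the whole next step. The gradient norm then contracts by the factor $1-\eta/2$, and does so at every later step. The final iterate therefore has $\|\nabla\mathcal L\|\le\delta$ and $\|\rho\|\le C$.

**Step 4: comparison.** At the final iterate, (7) and (8) give $H=\Pi\rho+e$ with $\|e\|\le\delta$. The ridge solution is $\hat f_t(x)=\hat F[x]$, where $\hat F=\Pi X^*(XF^*+\zeta-X\hat F)$. Subtracting,
$$H-\hat F=(I+\Pi X^*X)^{-1}e.\tag{12}$$

For $w\in\mathbb R^t$, put $q_w=k_x-X^*w$ and $Q(w)=\|\Pi^{1/2}q_w\|^2+\|w\|^2$. Completing the square gives
$$s_t(x)^2=\min_wQ(w),\qquad\hat s_t(x)^2=\min_w\big(\|J^*q_w\|^2+\|w\|^2\big).$$
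By (5), $\|q_w\|^2\le2(Q(w)+1/N)$. By (7), the two objectives therefore differ by at most $2\delta(Q(w)+1/N)$. Hence $|\hat s_t^2-s_t^2|\le2\delta(s_t^2+1/N)$.

The minimizer of $Q$ has $q_w=(I+X^*X\Pi)^{-1}k_x$. So (12) gives
$$|H[x]-\hat F[x]|=|\langle e,q_w\rangle|\le\delta\sqrt{2(s_t(x)^2+1/N)}.$$
Since $1/N\le\lambda/T$, both bounds of the theorem follow. ∎

### A.2 Proof of Theorem 2(2)

Take $\gamma=3+\varepsilon$, and take $Y$ and $c_0$ from Lemma 6.4. Let $u_1,\dots,u_T$ be equally spaced on the circle. Let all patches of $x_i$ equal $u_i$, and put $r_i=AY(u_i)$ with $A=m^{-\gamma/2+c_0/4}$. The function $AY$ has RKHS norm $A/\sqrt{\mu_k}\le1$ on the circle, and it extends to $\mathbb S$ with the same norm.

Let $\|\Delta\|\le1$, with $\Delta$ and $H$ as above. Lemma 6.4 gives $|\int YH|\le m^{-(\gamma+c_0)/2}\|\Delta\|$. By Lemma 6.1 and Cauchy's estimate, $YH$ is $C(\log m)^{3/2}\|\Delta\|$-Lipschitz on the circle. Its average over the grid thus has modulus at most $2m^{-(\gamma+c_0)/2}\|\Delta\|$. Consequently, $\mathcal L(\theta)\le\mathcal L(\theta_0)$ implies
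$$\lambda^{-1}\sum_iH(u_i)^2+\|\Delta\|^2\le2\lambda^{-1}\sum_ir_iH(u_i)\le8m^{-c_0/4}\|\Delta\|.$$
By induction, every term of the sequence has $\|\Delta\|\le1/2$. Its predictions on the data have root mean square at most $\sqrt{\lambda/T}\le m^{-\gamma/2}$.

The label vector is an eigenvector of the circulant matrix $\mathbf K$, with eigenvalue at least $T\mu_k\ge\lambda$. So $\hat f_T$ has root mean square at least $A/2$ on the data. Finally, by (4),
$$\frac1T\sum_is_T(x_i)^2=\frac\lambda T\operatorname{tr}\mathbf K(\mathbf K+\lambda I)^{-1}\le m^{-\gamma+o(1)}.$$
Comparing these three root mean squares proves the claim. ∎

### A.3 Proof of Theorem 3

Theorem 2(1) applies, with a different $\varepsilon$. Inequality (6) remains true with the larger RKHS norm of $\kappa$. Taking adjoints in that RKHS, we have $\hat F-F^*=(I+X^*X)^{-1}(X^*\zeta-F^*)$. Cauchy–Schwarz then gives $|\hat f_t(x)-F^*[x]|\le(S+1)s_t(x)$. By Theorem 2(1),
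$$|\bar f(x;\theta_t)-F^*[x]|\le(2S+2)\hat s_t(x)+C\sqrt{\lambda/T}.$$
The selection rule therefore bounds the regret of round $t$ by $C(s_{t-1}(x_t)+\sqrt{\lambda/T})$.

We have $s_t^2/\lambda\le C$ and $\sum_t\log(1+s_{t-1}(x_t)^2/\lambda)=\log\det(I+\mathbf K/\lambda)$. By Cauchy–Schwarz and (4), the total regret is at most $C\sqrt{T\lambda(\log m)^{2d-1}}$. ∎

## B Proof of Lemma 6.1

**A cutoff network.** Choose a smooth, compactly supported $\psi$ with $\psi(v)=v$ for $|v|\le(1-\alpha/4)b$ and $|\psi|\le(1-\alpha/8)b$. Set
$$\tilde\sigma(z)=\sigma(\operatorname{Re}z+i\psi(\operatorname{Im}z)),\qquad\tilde\sigma_1(z)=\sigma'(\operatorname{Re}z+i\psi(\operatorname{Im}z)).$$
View these as maps on $\mathbb R^2$. By (C1), their derivatives of positive order are bounded, and so are $\operatorname{Im}\tilde\sigma$ and $\tilde\sigma_1$. Also
$$|\operatorname{Im}\tilde\sigma(z)|+|\operatorname{Im}\tilde\sigma_1(z)|\le C|\operatorname{Im}z|,\qquad|\operatorname{Im}\tilde\sigma(z)-\sigma'(\operatorname{Re}z)\operatorname{Im}z|\le C|\operatorname{Im}z|^2.\tag{13}$$
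The cutoff network uses $\tilde\sigma$ in place of $\sigma$. It is defined at all complex inputs. It equals the true network as long as all preactivations have $|\operatorname{Im}z|\le(1-\alpha/4)b$.

**The set $G$.** We require, successively for $l=1,\dots,L+1$, and for all coordinates $i$ and all $u\in\mathcal T_m$:

- (a) $\|W^l\|\le3\sqrt m$;
- (b) $|\operatorname{Im}z_i^l|\le(1-\alpha/2)b$;
- (c) $\|\partial z_i^l/\partial h^j\|_\infty\le\log m/\sqrt m$ for $1\le j<l$;
- (d) $\|\operatorname{Im}\nabla_\theta z_i^l\|\le\sqrt{y_m}$.

This set is closed and invariant. Condition (a) fails with probability at most $e^{-cm}$. Under (a), the cutoff network satisfies
$$\|h^l\|\le C\sqrt m,\qquad\|\operatorname{Im}z^l\|+\|\operatorname{Im}h^l\|\le Cy_m\sqrt m,\tag{14}$$
and $z^l,h^l$ are $C\sqrt m$-Lipschitz in $u$.

For $l=1$, conditions (b)–(d) hold surely under $\mathbb P_m$, because $\|\operatorname{Im}u\|\le\sinh y_m$. For later layers we use two nets of $\mathcal T_m$. The coarse net has mesh $(\log m)^{-2}$ and at most $(\log m)^C$ points. The fine net has mesh $m^{-2}$ and at most $m^C$ points.

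*Condition (b).* Fix $u$, and let $v_l^2=\|\operatorname{Im}h^l\|^2/m$ in the cutoff network. Before conditioning, a first-layer preactivation has the law of $g\cosh v+ig'\sinh v$. Here $g,g'$ are independent standard Gaussians and $|v|\le y_m$. Conditioning a row multiplies nonnegative expectations by at most $1+o(1)$. So (13) and (C2) give
$$\mathbb E_mv_1^2\le(\beta+o(1))y_m^2,\qquad\mathbb E_m[v_{l+1}^2\mid W^1,\dots,W^l]\le v_l^2+C(v_l^3+v_l^4).$$
Each $v_l^2$ is an average of $m$ bounded, conditionally independent variables. Fix $\beta'\in(\beta,1/2)$ and apply Hoeffding's inequality with deviation $m^{-1/4}$. Outside probability $e^{-c\sqrt m}$, we get $v_l^2\le\beta'y_m^2$ for all hidden layers and all coarse points.

Given the lower layers, $\operatorname{Im}z_i^{l+1}\sim\mathcal N(0,v_l^2)$. At a coarse point, its modulus exceeds $(1-\alpha)b$ with probability at most
$$2e^{-a_m^2/(2\beta')}\le2m^{-1/\beta'}.$$
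Since $1/\beta'>2$, a union bound over coordinates and coarse points costs at most $m^{-1-c}$.

The increment from a fine point to its nearest coarse point is Gaussian, with standard deviation at most $C(\log m)^{-2}$. All these increments are below $\alpha b/4$, outside probability $e^{-c(\log m)^4}$. Lipschitz continuity extends (b) to the whole tube.

*Conditions (c) and (d).* Condition on lower layers that satisfy (a) and (b). The row $g$ of $W^l$ that defines $z_i^l$ is a standard Gaussian vector. We have $\partial z_i^l/\partial h^j=M^\top g/\sqrt m$, where $M=\partial h^{l-1}/\partial h^j$ has norm at most $C$. So each entry of $M^\top g$ has modulus at most $\frac12\log m$, outside probability $e^{-c(\log m)^2}$.

Let $B_j$ be the Jacobian of $h^j$ in $(W^1,\dots,W^j)$. Then $B_1=\operatorname{diag}(\sigma'(z^1))(I\otimes u^\top)$, and
$$B_j=\operatorname{diag}(\sigma'(z^j))\,\big[\,W^jB_{j-1},\ I\otimes(h^{j-1})^\top\big]/\sqrt m .$$
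By (13), (14) and induction, $\|B_j\|\le C$ and $\|\operatorname{Im}B_j\|_F\le Cy_m\sqrt m$.

The nonzero blocks of $\nabla_\theta z_i^l$ are $B_{l-1}^\top g/\sqrt m$ and $h^{l-1}/\sqrt m$. Gaussian concentration gives
$$\|\operatorname{Im}B_{l-1}^\top g\|\le\|\operatorname{Im}B_{l-1}\|_F+\log m$$
outside probability $e^{-c(\log m)^2}$. On that event, $\|\operatorname{Im}\nabla_\theta z_i^l\|\le Cy_m$.

Take a union bound over the coordinates and the fine net. Both $M$ and $B_j$ are $C\sqrt m$-Lipschitz in $u$, so (c) and (d) extend to the tube. Altogether $\mathbb P_m(G^c)\le m^{-1-c}$.

**Parameters near $G$.** Fix $\theta'\in G$ and $u\in\mathcal T_m$. We prove by induction on $l$ that, throughout $\|\theta-\theta'\|\le R$,
$$\|\nabla z_i^l\|\le C,\qquad\|\nabla^2z_i^l\|\le C\log m/\sqrt m,\qquad|\operatorname{Im}z_i^l|<(1-\alpha/4)b.\tag{15}$$
The first two bounds are immediate for $l=1$.

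For $l>1$, the induction hypothesis bounds $\sigma'$ and $\sigma''$ in all lower layers. Let a dot denote differentiation in a real unit direction of $\theta$. The forward recursion gives $\|h^j\|\le C\sqrt m$ and $\|\dot z^j\|+\|\dot h^j\|\le C$ for $j<l$. The vectors $q^j=\partial z_i^l/\partial h^j$ satisfy
$$q^{l-1}=(W_i^l)^\top/\sqrt m,\qquad q^j=(W^{j+1})^\top\big(\sigma'(z^{j+1})\odot q^{j+1}\big)/\sqrt m .$$
Hence $\|q^j\|\le C$, $\|\dot q^{l-1}\|\le m^{-1/2}$, and
$$\|\dot q^j\|\le C\big(m^{-1/2}+\|q^{j+1}\|_\infty+\|\dot q^{j+1}\|\big).$$
By (c), $\|q^j\|_\infty\le\log m/\sqrt m+R\sup\|\dot q^j\|$, where the supremum is over the ball and all directions. Downward induction on $j$ bounds both $\|q^j\|_\infty$ and $\|\dot q^j\|$ by $C\log m/\sqrt m$.

The gradient of $z_i^l$ in $W^j$ is $(\sigma'(z^j)\odot q^j)(h^{j-1})^\top/\sqrt m$, with the convention $h^0=\sqrt m\,u$. Its gradient in the row $W_i^l$ is $h^{l-1}/\sqrt m$. These expressions and their derivatives give the first two bounds in (15).

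Finally, for every $l\ge1$, Taylor's formula with (b) and (d) gives
$$|\operatorname{Im}z_i^l|\le(1-\alpha/2)b+R\sqrt{y_m}+C\log m/\sqrt m .$$
This proves the third bound. Taking $l=L+1$ proves the lemma. ∎

## C Proof of Lemma 6.2

Let $t$ be a coordinate of a uniform point of $\mathbb S$. Let $P_k$ be the orthonormal polynomials of its law, with positive leading coefficients. Put $G_k=P_k/\sqrt{n_k}$, so that $|G_k|\le G_k(1)=1$ on $[-1,1]$.

**Lemma C.1.** *Let $0<y\le C$.*

1. *Suppose $\varphi\mapsto M(\cos\varphi)$ extends holomorphically to $|\operatorname{Im}\varphi|<y$, with modulus at most $B$. Then $|\mathbb E\,M(t)G_k(t)|\le CBe^{-ky}/y$.*
2. *Suppose $H$ has such an extension along every great circle. Then $|\int Y_{k,i}H|\le Cn_kBe^{-ky}/y$.*

*Proof.* By shifting the contour, the $j$th cosine coefficient has modulus at most $2Be^{-jy}$. The terms with $j<k$ are polynomials in $t$ that are orthogonal to $G_k$. Summing over $j\ge k$ proves (1).

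For (2), let $M(\cos\varphi)$ be the average of $H(u\cos\varphi+e\sin\varphi)$ over unit vectors $e\perp u$. The degree-$k$ projection of $H$ at $u$ is $n_k\mathbb E\,M(t)G_k(t)$. Apply (1). ∎

**The bias.** We claim that there is a function $\bar\kappa$, independent of $m$, such that
$$|\kappa_m(u,u')-\bar\kappa(u,u')|\le C/m\qquad(u,u'\in\mathcal T_m).\tag{16}$$

Let $V$ be an independent standard Gaussian array with the shape of $\theta$. In the cutoff network define
$$\dot z^1=V^1u,\qquad\dot h^l=\tilde\sigma_1(z^l)\odot\dot z^l,\qquad\dot z^{l+1}=(W^{l+1}\dot h^l+V^{l+1}h^l)/\sqrt m .$$
Define $\tilde\Phi^{\rm tk}$ by $\dot z^{L+1}=V^\top\tilde\Phi^{\rm tk}$, and put $\tilde\Phi^{\rm gp}=h^L/\sqrt m$. By Lemma 6.1, $\tilde\Phi=\Phi$ wherever $\chi>0$.

The norm of $\tilde\Phi$ is bounded by a polynomial in the quantities $\|W^l\|/\sqrt m$, so each of its moments is bounded. Since $\mathbb P_m(G^c)\le m^{-1-c}$, Hölder's inequality gives
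$$|\kappa_m(u,u')-\mathbb E_m\tilde\Phi(u)^\top\tilde\Phi(u')|\le C/m .$$

Let $\mathbf x_i^l\in\mathbb R^8$ list the real and imaginary parts of $h_i^l$ and $\dot h_i^l$ at $u$ and $u'$. Put $Q_l=m^{-1}\sum_i\mathbf x_i^l(\mathbf x_i^l)^\top$. For either feature map, integrating out the last layer shows that $\mathbb E_m\tilde\Phi(u)^\top\tilde\Phi(u')$ is a fixed linear function of $\mathbb E_mQ_L$.

Condition on the first $l$ layers of $(\theta,V)$. The vectors listing $z_i^{l+1}$ and $\dot z_i^{l+1}$ at $u,u'$ are then independent centered Gaussians, with covariance linear in $Q_l$. So $Q_{l+1}$ is an average of $m$ independent terms with a common mean $\Psi(Q_l)$. The map $\Psi$ does not depend on $m$.

Along a segment of covariance matrices $\Sigma_s$, possibly singular, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\phi(Z_s)=\frac12\sum_{i,j}(\Sigma_1-\Sigma_0)_{ij}\,\mathbb E\,\partial_i\partial_j\phi(Z_s),\qquad Z_s\sim\mathcal N(0,\Sigma_s).$$
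Our integrands and their derivatives grow at most polynomially. Hence $\Psi$ has first and second derivatives of polynomial growth on the positive semidefinite cone.

Let $\bar Q_1$ be the mean of $Q_1$ without the conditioning on row norms, and set $\bar Q_{l+1}=\Psi(\bar Q_l)$. The conditioning removes probability at most $m^{-1-\alpha}$ from each row. By Hölder's inequality, $\|\mathbb E_mQ_1-\bar Q_1\|\le C/m$.

The moment inequality for independent sums and induction on $l$ give, for every fixed $s\ge2$,
$$(\mathbb E_m\|Q_l-\bar Q_l\|^s)^{1/s}\le C_s/\sqrt m .$$
Expanding $\Psi$ to second order at $\bar Q_l$ then gives
$$\|\mathbb E_mQ_{l+1}-\bar Q_{l+1}\|\le C\|\mathbb E_mQ_l-\bar Q_l\|+C/m .$$
This proves (16).

For real inputs, the same argument applies without the conditioning. Thus $\bar\kappa=\kappa$ on $\mathbb S$, and $\mu_{k,m}\to\mu_k$.

**Two widths.** Let $u(\varphi)=e_1\cos\varphi+e_2\sin\varphi$. The function
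$$\varphi\mapsto(\kappa_{m'}-\kappa_m)\big(u(\varphi/2),u(-\varphi/2)\big)$$
is holomorphic on $|\operatorname{Im}\varphi|<2y_{m'}$ by Lemma 6.1. By (16), it is bounded there by $C/m'$. This step does not need $\bar\kappa$ to be holomorphic.

For real $\varphi$, the two arguments have inner product $\cos\varphi$. A kernel $M(u^\top u')$ has eigenvalues $\mathbb E\,M(t)G_k(t)$, so Lemma C.1(1) gives the stated difference bound. Applying it to $\kappa_m$ itself, for $m_0\le m\le2m_0$, gives the last assertion. ∎

## D Proof of Lemma 5.1

**Upper bound.** For $v\ge0$,
$$1+2v^{3/2}\ge3v,\quad\text{with equality only at }v=1.\tag{17}$$
By (1), $D_k(m)\le\min\{m^{-1},e^{-3\omega_k}\}\le m^{-\alpha}e^{-3(1-\alpha)\omega_k}$. Summing Lemma 6.2 over the widths $2^jm_0$ gives $\mu_k\le Ce^{-3(1-\alpha)\omega_k}$. Since $\alpha$ can be arbitrarily small, the upper bound follows.

**Lower bound for one layer.** Let $y>0$. The polynomial $(P_k(t)-P_k(iy))/(t-iy)$ has degree less than $k$, so it is orthogonal to $P_k$. Since the law of $t$ is symmetric,
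$$c_k(y):=\mathbb E\frac{P_k(t)}{t-iy}=\frac1{P_k(iy)}\mathbb E\frac{P_k(t)^2}{t-iy}=\frac i{P_k(iy)}\mathbb E\frac{yP_k(t)^2}{t^2+y^2}.$$
The zeros of $P_k$ are real and symmetric, so $P_k(iy)=i^k|P_k(iy)|$. Bernstein's growth inequality gives
$$|P_k(iy)|\le\sqrt{n_k}\,\big(y+\sqrt{1+y^2}\big)^k\le\sqrt{n_k}\,e^{ky}.$$
Therefore the phase of $c_k(y)$ does not depend on $y$, and
$$|c_k(y)|\ge\frac{y\,e^{-ky}}{(1+y^2)\sqrt{n_k}}.\tag{18}$$

For sigmoid and tanh, and odd $k\ge3$, (C3) gives
$$|\mathbb E\,\sigma(wt)P_k(t)|=\frac2w\sum_j|c_k(b_j/w)|\qquad(w>0).$$
For softplus we use $\log(1+t^2/y_0^2)=\int_{y_0}^\infty\big(2/y-2y/(t^2+y^2)\big)dy$. For even $k\ge2$ it gives
$$|\mathbb E\,\sigma(wt)P_k(t)|=2\sum_j\int_{b_j/w}^\infty|c_k(y)|\,dy .$$
Let $w_0=(2bk)^{1/3}$. By (18), both expressions are at least $ck^{-C}e^{-bk/w_0}$ for $w\in[w_0,w_0+1]$.

Let $\kappa_{(l)}$ denote $\kappa^{\rm gp}$ for $l$ hidden layers. By the Funk–Hecke formula, the eigenvalue of $\kappa_{(1)}$ in degree $k$ is
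$$n_k^{-1}\,\mathbb E_w\big(\mathbb E_t\,\sigma(wt)P_k(t)\big)^2,$$
where $w$ is the norm of a standard Gaussian vector in $\mathbb R^d$. For the degrees above, this is at least
$$ck^{-C}\exp\big(-(w_0+1)^2/2-2bk/w_0\big)=\exp\big(-(\tfrac32+o(1))(2bk)^{2/3}\big).$$
The eigenvalue in degree one is positive because $\sigma$ is increasing. For sigmoid and softplus, the eigenvalue in degree zero is positive because $\sigma>0$.

**More layers.** Order kernels by positive semidefiniteness. The Hermite expansion gives $\kappa_{(l+1)}=\sum_jc_{l,j}\kappa_{(l)}^j$ with $c_{l,j}\ge0$. Since $\sigma'>0$, we have $c_{l,1}>0$. Hence $\kappa^{\rm tk}\succeq\kappa_{(L)}\succeq c\kappa_{(1)}$.

It remains to treat the other parity for sigmoid and softplus when $L\ge2$. Since $\sigma$ is not affine, $c_{1,j}>0$ for some $j\ge2$. Also $\kappa_{(1)}\succeq c(1+u^\top u')$. The Schur product theorem gives $\kappa_{(L)}\succeq c\,(u^\top u')\,\kappa_{(1)}$. For $k\ge1$,
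$$tG_k=\frac{k+d-2}{2k+d-2}G_{k+1}+\frac k{2k+d-2}G_{k-1}.$$
So the degree-$k$ eigenvalue of $(u^\top u')\kappa_{(1)}$ is at least half the degree-$(k+1)$ eigenvalue of $\kappa_{(1)}$. This covers the missing degrees. ∎

## E Proofs of Lemmas 6.3 and 6.4

### E.1 Proof of Lemma 6.3

By (17), if $\alpha$ is small enough in terms of $\varepsilon$, then
$$\min\{(3+6\alpha)v,\,3-\varepsilon\}-1-2v^{3/2}\le-c(1+v)\qquad(v\ge0).$$
Indeed, for $\alpha=0$ the left side is continuous and negative, and it tends to $-\infty$ faster than linearly.

Since $((1+\alpha)/(1-\alpha))^{2/3}<1+2\alpha$, Lemma 5.1 gives $\mu_k\ge ce^{-(3+6\alpha)\omega_k}$ on $\mathcal K$. Also $1/\tau_k\le C(k+1)^Cm^{3-\varepsilon}$. Taking $v=\omega_k/\log m'$ in (1), we obtain
$$D_k(m')/\nu_k\le C(k+1)^C(m')^{-c}e^{-c\omega_k}\qquad(m'\ge m,\ k\in\mathcal K).\tag{19}$$

**Stability.** Apply Lemma C.1(2) to the first and second directional derivatives of $F$ in $\theta$. Bound them on the tube by Lemma 6.1, and sum over the degrees using (19). Within any fixed distance of $G$, this gives
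$$\|J(\theta)\|\le\sqrt m,\qquad\|\dot J(\theta)\|\le m^{-c}\tag{20}$$
for every unit direction. This proves the Lipschitz assertion.

Now consider the degrees above $(\log m)^2$, where $\omega_k\ge c(\log m)^{4/3}$. The same estimate shows that, on $G$, this part of $J$ has Hilbert–Schmidt norm smaller than every power of $1/m$. By Lemma 5.1, so does this part of $\Pi$.

**Mean.** Sum Lemma 6.2 over the widths $2^jm$, using (19). We obtain $|\mu_{k,m}-\mu_k|\le m^{-c}\nu_k$ for all $k\in\mathcal K$. The operator $\mathbb E_m[\chi^2JJ^*]$ multiplies degree $k$ by $\mu_{k,m}/\nu_k$. Hence
$$\|\mathbb E_m[\chi^2JJ^*]-\Pi\|\le m^{-c}.\tag{21}$$

**Fluctuations.** Fix a unit vector $e\in\mathcal H$ and let $Z(\theta)=\chi(\theta)\|J(\theta)^*e\|$. The function $\chi$ is 1-Lipschitz, and its gradient vanishes almost everywhere on $G$. By (20),
$$\|\nabla Z\|\le m^{-c}+\sqrt m\,\mathbf 1_{G^c}\quad\text{almost everywhere}.$$

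A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}Z\le\mathbb E\|\nabla Z\|^2$ [Brascamp and Lieb, 1976]. The law $\mathbb P_m$ is of this form, and $\mathbb P_m(G^c)\le m^{-1-c}$. So $\operatorname{Var}Z\le m^{-c}$. Together with (21), this gives
$$\mathbb E_m\big|Z^2-\langle e,\Pi e\rangle\big|\le m^{-c}.$$

By polarization, every matrix entry of $\chi^2JJ^*-\Pi$ has expected modulus at most $m^{-c}$. At most $(\log m)^C$ entries have both degrees at most $(\log m)^2$. By Markov's inequality, this block has Hilbert–Schmidt norm at most $m^{-c}$ whp. On $G$ we have $\chi=1$, and the other blocks are negligible by the stability step. ∎

### E.2 Proof of Lemma 6.4

By (17), we can choose $v\in(1,\gamma/3)$ close to $\gamma/3$, and then $\alpha$ and $c_0$ small, so that
$$(3+6\alpha)v<\gamma-3c_0,\qquad1+2v^{3/2}>\gamma+3c_0 .$$
Choose $k\in\mathcal K$ with $\omega_k=(v+o(1))\log m$. Then $k=\Theta((\log m)^{3/2})$, and Lemma 5.1 gives $\mu_k\ge m^{-\gamma+c_0}$.

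By (1), $D_k(m')$ increases with $m'$ as long as $\log m'\le\omega_k$. This range includes all $m'\le m$. Apply Lemma 6.2 along the widths $\lceil m/2^j\rceil$, stopping in $[m_0,2m_0]$. We get
$$\mathbb E_m\Big[\chi^2\Big\|\int Y\Phi\Big\|^2\Big]=\mu_{k,m}\le Ce^{-ck}+C(\log m)^{3/2}D_k(m)\le m^{-\gamma-2c_0}.$$
By Markov's inequality, whp $\theta_0\in G$ and $\|\int Y\Phi(\cdot;\theta_0)\|^2\le m^{-\gamma-3c_0/2}$.

By Lemmas 6.1 and C.1, moving $\theta$ by at most one changes $\int Y\Phi$ by at most
$$C(\log m)^{3/2}\sqrt{D_k(m)}\le m^{-\gamma/2-c_0}.$$
The triangle inequality completes the proof. ∎
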